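# Limit theorems for the empirical estimator of superquantiles/CVaR from the convergence of Lipschitz sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider identically distributed observations with integrable negative part. We prove that, if the centered and normalized sums of each Lipschitz function that is constant on a right half-line converge in distribution, then so does the empirical Conditional value-at-risk (CVaR) at any fixed level, with the same normalization. No mixing condition, no bound on the empirical process and no regularity of the marginal law are required. This contains the central limit theorem of Dedecker and Merlevède for α-dependent sequences. It also covers all causal linear processes with absolutely summable coefficients and square integrable iid innovations. We prove a converse for stationary ergodic sequences without large atoms, and we show that Lipschitz functions cannot be replaced by $C^1$ or convex ones. If the observations are integrable and the sums converge for all Lipschitz functions, the result extends to L-statistics whose score has bounded variation and no jump in common with the quantile function.

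Mathematics subject classifications (2020): 60F05, 62G30, 62M10, 60G10

Keywords: Conditional value-at-risk, Expected shortfall, Spectral risk measures, Stationary sequences, Vitali–Hahn–Saks theorem

## 1 Introduction

Let $X_1,X_2,\dots$ be real random variables, all having the law of a variable $X$ whose negative part $X_-$ is integrable. We write $F$ for the distribution function of $X$, $F_n$ for the empirical distribution function of $X_1,\dots,X_n$, and $F^{-1}$, $F_n^{-1}$ for their left-continuous inverses. For $u\in]0,1[$, the Conditional value-at-risk (also known as expected shortfall or superquantile, see [1]) and its empirical estimator are
$$C(u)=-\frac1u\int_0^uF^{-1}(s)\,ds,\qquad C_n(u)=-\frac1u\int_0^uF_n^{-1}(s)\,ds .$$

Fix positive numbers $a_n\to\infty$, and set
$$\nu_n(f)=\frac{a_n}{n}\sum_{i=1}^n\big(f(X_i)-\mathbb E f(X)\big),\qquad g_t(x)=(t-x)_+ .$$
Let $q_-=F^{-1}(u)$ and $q_+=\inf\{t:F(t)>u\}$. These two numbers coincide exactly when $F^{-1}$ is continuous at $u$. The formula of Rockafellar and Uryasev [16] reads
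$$uC(u)=\min_{t\in\mathbb R}\big(\mathbb E g_t(X)-ut\big),\tag{1}$$
and the set of minimizers is $[q_-,q_+]$. Applying it to $F$ and to $F_n$, we see that the term $r_n(u)$ defined by
$$u\,a_n\big(C_n(u)-C(u)\big)=\min\big\{\nu_n(g_{q_-}),\nu_n(g_{q_+})\big\}-r_n(u)\tag{2}$$
is nonnegative. The problem is to know when it is negligible.

For iid observations, asymptotic normality when $q_-=q_+$ is proved in [19] (see also [22]). The non-Gaussian limit when $q_-<q_+$ goes back to Stigler [18] and Shapiro [17]. Chen [4] treated geometrically mixing sequences with a smooth density.

For a strictly stationary and ergodic sequence $(X_i)_{i\in\mathbb Z}$, let
$$\alpha_{1,X}(k)=\sup_{t\in\mathbb R}\big\|\mathbb P(X_k\le t\mid\mathcal F_0)-F(t)\big\|_1,\qquad \mathcal F_0=\sigma(X_i,\ i\le0),$$
and let $Q_Z(s)=\inf\{t\ge0:\mathbb P(Z>t)\le s\}$. Dedecker and Merlevède [5, Theorem 2] obtained the central limit theorem (CLT) for $C_n(u)$ when $q_-=q_+$ and
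$$\sum_{k\ge0}\int_0^{\alpha_{1,X}(k)}\big(1+Q_{X_-}^2(s)\big)\,ds<\infty .\tag{3}$$
They also showed that (3) is optimal in terms of these coefficients and of the tail of $X_-$.

The results known to us that avoid dependence coefficients assume instead some control of a whole process. Gribkova, Wang and Zitikis [9, Corollary 3.3 and Section 5] require $a_n\|F_n-F\|_\infty=O_{\mathbb P}(1)$. Krätschmer, Schied and Zähle [11] require the convergence of a weighted empirical process. The stochastic programming approach ([17], and recently [13, Theorem 4.4]) requires the weak convergence of $t\mapsto\nu_n(g_t)$ for the uniform norm. The closest in spirit is the work of Dehling, Durieu and Volný [7]. They derive the empirical CLT from the CLT for Lipschitz functions, under an additional fourth moment bound and a condition on the modulus of continuity of $F$.

We show that, for the CVaR, no such additional assumption is needed. If $\nu_n(f)$ converges in distribution for each bounded Lipschitz function $f$, taken one at a time, then $r_n(u)\to0$ in probability. This holds for every normalization $a_n$, whatever the limit laws are.

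The proof has two steps. First, convexity bounds $r_n(u)$ in terms of four increments of $t\mapsto\nu_n(g_t)$ over short nonrandom intervals. The use of convexity in place of uniform estimates is a classical idea, see Pollard [14]. Next, these increments are shown to vanish by a version of the Vitali–Hahn–Saks theorem in which only convergence *in distribution* is assumed. To prove it, we combine the classical sliding hump argument (see [8]) with the randomization by signs used in the theory of $L^0$-valued measures (see [12]).

Section 2 contains the main theorem, its applications, a converse and two results on optimality. Section 3 deals with spectral risk measures, and Section 4 with confidence intervals. The proofs are in Section 5. They rest on three lemmas, proved in the Appendix (Section 6).

## 2 Central limit theorem and other limit laws

Stationarity is not assumed in the following statement.

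**Theorem 1** *Let $u\in]0,1[$ and $\mathbb E X_-<\infty$. Assume that there is a bounded open interval $I\supset[q_-,q_+]$ such that*

**(L)** *$\nu_n(f)$ converges in distribution for every nonincreasing Lipschitz function $f$ that is constant on each of the two half-lines forming $\mathbb R\setminus I$.*

*Then $r_n(u)\to0$ in probability. Consequently:*

1. *If $(\nu_n(g_{q_-}),\nu_n(g_{q_+}))$ converges in distribution to $(G_-,G_+)$, then*
$$a_n\big(C_n(u)-C(u)\big)\to^{\mathcal D}\frac1u\min(G_-,G_+).\tag{4}$$
2. *If $F^{-1}$ is continuous at $u$, then $a_n(C_n(u)-C(u))$ converges in distribution if and only if $u^{-1}\nu_n(g_{F^{-1}(u)})$ does, and the limits are the same.*

Suppose in particular that $\nu_n(f)$ converges in distribution for every Lipschitz $f$ that is constant on a right half-line. These functions form a vector space containing all the $g_t$. Hence, by the Cramér–Wold device, (4) holds at every level $u$.

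**Remark 2** The proof applies along any subsequence of the integers. So $r_n(u)\to0$ in probability as soon as every subsequence has a further subsequence along which (L) holds. This is the case if $a_n\|F_n-F\|_{L^2(I)}=O_{\mathbb P}(1)$: write $\nu_n(f)=-a_n\int_If'(F_n-F)$, and use a diagonal argument on a countable dense subset of $L^2(I)$. For identically distributed observations, we thus recover the criterion of [9].

Here are two explicit sufficient conditions.

**Corollary 3** *Let $a_n=\sqrt n$. Assume one of the following.*

(a) *$(X_i)_{i\in\mathbb Z}$ is strictly stationary, ergodic, and satisfies (3).*

(b) *$X_i=\Phi(\zeta_i,\zeta_{i-1},\dots)$ with $(\zeta_i)_{i\in\mathbb Z}$ iid, $\mathbb EX^2<\infty$ and $\sum_{k\ge0}\|X_k-X_k^*\|_2<\infty$. Here $X_k^*$ is obtained from $X_k$ by replacing $\zeta_0$ with an independent copy.*

*Then (4) holds for every $u\in]0,1[$, with $G_\pm=G(q_\pm)$, where $G$ is a centered Gaussian process such that*
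$$\operatorname{Cov}(G(s),G(t))=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(g_s(X_0),g_t(X_k)\big).$$

**Remark 4** Case (a) with $q_-=q_+$ is Theorem 2 of [5]. Case (b) contains every linear process
$$X_i=\sum_{j\ge0}\beta_j\zeta_{i-j}\qquad\text{with}\qquad \sum_{j\ge0}|\beta_j|<\infty,\quad \mathbb E\zeta_0^2<\infty .$$
This is the usual short memory condition for the sample mean. The innovations may be discrete, and $F$ may be singular.

**Remark 5** Let $X_i=\varphi\circ T^i$, where $T$ preserves a probability on a metric space and $\varphi$ is bounded and Hölder continuous. If $f$ is Lipschitz, then $f\circ\varphi$ is bounded and Hölder with the same exponent. Hence (4) holds whenever the centered Birkhoff averages of all such observables, multiplied by $a_n$, converge in distribution. This is known with $a_n=\sqrt n$ for planar periodic dispersing billiard maps with finite horizon [21]. It is known with $a_n=\sqrt{n/\log n}$ for the stadium billiard map [2]. In both cases the limits are Gaussian, possibly degenerate. Nothing has to be assumed on the level sets of $\varphi$ or on its law.

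We now turn to the necessity of the assumption. The next result shows that the empirical mean and the empirical CVaR at a single level satisfy limit theorems for the same sequences, when all bounded Lipschitz observables are considered.

**Theorem 6** *Let $(\xi_i)$ be a strictly stationary and ergodic sequence with values in a complete separable metric space $S$, with marginal law $\mu$. Let $u\in]0,1[$ be such that $\mu(\{x\})<u$ for all $x\in S$. Denote by $C^\varphi$ and $C_n^\varphi$ the CVaR and its estimator for $X_i=\varphi(\xi_i)$. The following are equivalent.*

(i) *For every bounded Lipschitz $\varphi:S\to\mathbb R$, the sequence $a_n\big(n^{-1}\sum_{i=1}^n\varphi(\xi_i)-\mu(\varphi)\big)$ converges in distribution.*

(ii) *For every finite family $\varphi_1,\dots,\varphi_d$ of bounded Lipschitz functions, the vector $\big(a_n(C_n^{\varphi_j}(u)-C^{\varphi_j}(u))\big)_{1\le j\le d}$ converges in distribution.*

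Formula (1) only involves convex functions, so one might hope to restrict (L) to convex or smooth functions. One might also hope to replace convergence by a variance bound. Even the combination of these assumptions is not sufficient.

**Theorem 7** *Let $u\in]0,1[$ and $a_n=\sqrt n$. There is a strictly stationary and ergodic sequence, with uniform marginal law on $[0,1]$, such that:*

1. *for some constant $K$, $\sup_n\mathbb E\,\nu_n(f)^2\le K\operatorname{Lip}(f)^2$ for every Lipschitz $f$;*
2. *$\nu_n(f)$ converges to a centered Gaussian law for every Lipschitz $f$ that is $C^1$ or convex;*
3. *$\sqrt n(C_n(u)-C(u))$ does not converge in distribution.*

On the other hand, Theorem 1 applies to sequences whose empirical distribution function converges much more slowly than $n^{-1/2}$.

**Theorem 8** *Let $u\in]0,1[$ and $a_n=\sqrt n$. There is a strictly stationary and ergodic sequence, with uniform marginal law on $[0,1]$, such that:*

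1. *$\nu_n(f)$ converges to a centered Gaussian law for every Lipschitz $f$;*
2. *$\sqrt n(C_n(u)-C(u))$ converges to a nondegenerate Gaussian law;*
3. *for every $\gamma>1/4$, the sequence $n^\gamma(F_n(u)-F(u))$ is not tight.*

Since (3) implies $\operatorname{Var}F_n(u)=O(1/n)$, this sequence satisfies neither the assumption of [5] nor, with $a_n=\sqrt n$, those of [9] and [11].

## 3 Spectral risk measures

The residual term can also be integrated with respect to the level, up to the endpoints $0$ and $1$.

**Theorem 9** *Assume that $\mathbb E|X|<\infty$ and that $\nu_n(f)$ converges in distribution for every Lipschitz $f:\mathbb R\to\mathbb R$. Then, for every finite measure $m$ on $]0,1[$,*
$$\int r_n(u)\,m(du)\to0\quad\text{in probability.}\tag{5}$$
*Let moreover $J:[0,1]\to\mathbb R$ be right-continuous, continuous at $1$ and of bounded variation. Assume that $J$ and $F^{-1}$ have no common discontinuity in $]0,1[$. Then*
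$$a_n\int_0^1J(s)\big(F_n^{-1}(s)-F^{-1}(s)\big)\,ds=\nu_n(f_J)+o_{\mathbb P}(1),\qquad f_J(x)=\int_0^xJ(F(t))\,dt .\tag{6}$$
*In particular, the left-hand side of (6) converges in distribution.*

**Remark 10** Spectral risk measures with bounded spectrum correspond to bounded nonincreasing probability densities $J$. Trimmed means are another example.

The proof of Corollary 3 shows that the assumption of Theorem 9 holds in case (b), with Gaussian limits. In case (a), (6) holds, with a Gaussian limit, for every $J$ as above that vanishes on some $[u_1,1]$ with $u_1<1$. To see this, choose $z$ with $F(z)>u_1$ and apply Theorem 9 to $\min(X_i,z)$. This truncation does not change the left-hand side of (6) once $F_n(z)>u_1$, which almost surely holds for large $n$.

## 4 Confidence interval for the CVaR

The interval in [5, Section 5] relies on a variance estimator whose consistency is proved when $F^{-1}$ is differentiable at $u$. Combining Theorem 1 with the classical method of batches (see for instance [10]), we only need continuity. The price is a Student quantile in place of a Gaussian one.

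Fix $d\ge2$. For $1\le j\le d$, let $C_{n,j}(u)$ be the estimator computed from $X_{(j-1)n+1},\dots,X_{jn}$. Set
$$\bar C_n=\frac1d\sum_{j=1}^dC_{n,j}(u),\qquad \hat s_n^2=\frac1{d-1}\sum_{j=1}^d\big(C_{n,j}(u)-\bar C_n\big)^2 .$$

**Proposition 11** *Let $(X_i)$ be strictly stationary and satisfy the assumptions of Theorem 1, with $a_n=\sqrt n$ and $q_-=q_+=q$. Assume that the centered partial sums of $(g_q(X_i))$ satisfy the weak invariance principle with variance $\sigma^2>0$. Then $\sqrt d\,(\bar C_n-C(u))/\hat s_n$ converges to the Student law with $d-1$ degrees of freedom.*

Hence $\bar C_n\pm t_{d-1,1-\alpha/2}\,\hat s_n/\sqrt d$ is a confidence interval of asymptotic level $1-\alpha$. This applies in both cases of Corollary 3, provided that $q_-=q_+$ and $\operatorname{Var}G(q)>0$.

## 5 Proofs

The following notation is used here and in the Appendix. Let
$$Z_n(t)=\nu_n(g_t)=a_n\int_{-\infty}^t(F_n-F)(s)\,ds,\qquad \Psi_u(t)=\mathbb Eg_t(X)-ut-uC(u).$$
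By (1), $\Psi_u$ is convex, nonnegative, and vanishes exactly on $[q_-,q_+]$. The function
$$H_n(t)=Z_n(t)+a_n\Psi_u(t)=a_n\Big(\frac1n\sum_{i=1}^ng_t(X_i)-ut-uC(u)\Big)$$
is convex. By (1) applied to $F_n$, its minimum is $ua_n(C_n(u)-C(u))$. Therefore
$$r_n(u)=\min\{H_n(q_-),H_n(q_+)\}-\min_{t\in\mathbb R}H_n(t).\tag{7}$$

For $y>0$, let $t_-<q_-$ and $t_+>q_+$ be the two solutions of $a_n\Psi_u(t)=y$, and let $s_\pm=(q_\pm+t_\pm)/2$. These points depend on $(n,u,y)$ but are not random. Let $W_n(u,y)$ be the largest of the four numbers
$$|Z_n(t_\pm)-Z_n(q_\pm)|,\qquad |Z_n(s_\pm)-Z_n(q_\pm)| .$$
Lemma 12 of the Appendix states that, almost surely, for all $n$, $u$ and $y$,
$$W_n(u,y)\le y/4\quad\Longrightarrow\quad r_n(u)\le2y .\tag{8}$$

### 5.1 Proof of Theorem 1

For $h\in L^\infty(I)$, let
$$T_nh=a_n\int_Ih(t)\big(F_n(t)-F(t)\big)\,dt .\tag{9}$$
Then $|T_nh|\le a_n\|h\|_1$. By Fubini's theorem, $T_nh=\nu_n(f)$ with $f(x)=\int_Ih(t)\mathbf 1_{x\le t}\,dt$. If $h\ge0$, this is one of the functions in (L), so $T_nh$ converges in distribution. By Lemma 14, $T_n\mathbf 1_{B_n}\to0$ in probability for all Borel sets $B_n\subset I$ whose Lebesgue measure tends to $0$.

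Fix $y>0$. Since $\Psi_u(t_\pm)=y/a_n\to0$, we have $t_\pm\to q_\pm$ as $n\to\infty$. Hence, for large $n$, each of the four numbers defining $W_n(u,y)$ has the form $|T_n\mathbf 1_{B_n}|$, where $B_n\subset I$ is a nonrandom interval whose length tends to $0$. It follows from (8) that
$$\mathbb P(r_n(u)>2y)\le\mathbb P(W_n(u,y)>y/4)\to0 .$$
As $y$ is arbitrary and $r_n(u)\ge0$, we get $r_n(u)\to0$ in probability. Items 1 and 2 follow from (2). ∎

### 5.2 Proof of Corollary 3

Let $f$ be Lipschitz and equal to zero on a right half-line, and let $Y_i=f(X_i)-\mathbb Ef(X)$. We show that $(Y_i)$ satisfies the weak invariance principle with variance $\sum_{k\in\mathbb Z}\operatorname{Cov}(Y_0,Y_k)$. The corollary then follows from Theorem 1 and the Cramér–Wold device.

*Case (a).* We may assume that $X$ is not constant, so that (3) gives $\mathbb EX_-^2<\infty$. As in [5], we use the criterion of Dedecker and Rio [6, Theorem 1]. For a stationary, ergodic, adapted, centered and square integrable sequence, it gives the invariance principle as soon as $\sum_k\|Y_0\mathbb E(Y_k|\mathcal F_0)\|_1<\infty$. We also use Rio's inequality [15, Theorem 1.1]:
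$$|\operatorname{Cov}(U,V)|\le2\int_0^{\alpha}Q_{|U|}(s)Q_{|V|}(s)\,ds,\qquad\alpha=2\sup_{x,y}|\operatorname{Cov}(\mathbf 1_{U>x},\mathbf 1_{V>y})| .$$

Write $f=f_1-f_2$, where $f_1,f_2$ are nonincreasing, Lipschitz and zero on a right half-line. For $j=1,2$, take $V=f_j(X_k)$ and $U=|Y_0|\operatorname{sign}(\mathbb E(V|\mathcal F_0)-\mathbb EV)$. The variable $U$ is $\mathcal F_0$-measurable, and each event $\{V>y\}$ has the form $\{X_k<t\}$ with $t\in[-\infty,\infty]$. Hence $\alpha\le\alpha_{1,X}(k)$. Moreover, $Q_{|U|}$ and $Q_{|V|}$ are bounded by a multiple of $1+Q_{X_-}$. So, for a constant $K$ independent of $k$,
$$\big\|Y_0\big(\mathbb E(V|\mathcal F_0)-\mathbb EV\big)\big\|_1=\operatorname{Cov}(U,V)\le K\int_0^{\alpha_{1,X}(k)}\big(1+Q^2_{X_-}(s)\big)\,ds .$$
The criterion now follows from (3).

*Case (b).* Here $f$ may be any Lipschitz function. We have
$$\sum_{k\ge0}\|f(X_k)-f(X_k^*)\|_2\le\operatorname{Lip}(f)\sum_{k\ge0}\|X_k-X_k^*\|_2<\infty .$$
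For a square integrable causal function of an iid sequence, this summability implies the invariance principle, by Wu [20, Theorem 3]. ∎

### 5.3 Proof of Theorem 6

Assume (i). If $f$ is Lipschitz on $\mathbb R$, then $f\circ\varphi_j$ is bounded and Lipschitz, so Theorem 1 applies to each sequence $(\varphi_j(\xi_i))_i$. By (2), the vector in (ii) is, up to $o_{\mathbb P}(1)$, a continuous function of $2d$ normalized sums of bounded Lipschitz functions. These sums converge jointly, by (i) and the Cramér–Wold device. This proves (ii).

Assume (ii). Choose a compact set $K\subset S$ with $\mu(K^c)<u$. Since every atom has mass less than $u$, we can cover $K$ by finitely many balls $B(x_j,\rho_j)$, $1\le j\le d$, with $\mu(B(x_j,2\rho_j))<u$. Let $\chi_j:S\to[0,1]$ be Lipschitz, equal to $1$ on $B(x_j,\rho_j)$ and to $0$ outside $B(x_j,2\rho_j)$. The functions
$$p_0=\prod_{i=1}^d(1-\chi_i),\qquad p_j=\chi_j\prod_{i<j}(1-\chi_i)\quad(1\le j\le d)$$
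are nonnegative and Lipschitz. They sum to $1$, and $\mu(p_j>0)<u$ for $0\le j\le d$.

Let $\varphi$ be bounded and Lipschitz. Subtracting a constant, we may assume that $\varphi\le0$. Then $\varphi_j=\varphi p_j$ is bounded, Lipschitz and nonpositive, and $\mu(\varphi_j<0)<u$. Its quantile function therefore vanishes on $[u,1[$, so that $uC^{\varphi_j}(u)=-\mu(\varphi_j)$.

By the ergodic theorem, the same argument applies to the empirical measure, almost surely for large $n$. For such $n$,
$$a_n\Big(\frac1n\sum_{i=1}^n\varphi(\xi_i)-\mu(\varphi)\Big)=-u\sum_{j=0}^da_n\big(C_n^{\varphi_j}(u)-C^{\varphi_j}(u)\big),$$
and (i) follows. ∎

### 5.4 Proof of Theorem 7

*Construction.* Let $\psi$ be an even $C^1$ function, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $]-1,1[$, with $\int_0^1\psi=0$. Let $c=\min(1/4,1/(2\|\psi'\|_\infty))$, and let $c_k\in]0,c]$ for $k\ge1$. Fix an integer $L$ with $1/L\le\min(u,1-u)$, and set
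$$\delta_k=L^{-1}4^{-k^2},\qquad n_k=\delta_k^{-4}.$$
Choose $\omega_k\in[1/n_k,(1+1/k)/n_k]$ such that $2\pi,\omega_1,\omega_2,\dots$ are linearly independent over $\mathbb Q$. For a sequence $\theta=(\theta_k)_{k\ge1}$ in $\mathbb R/2\pi\mathbb Z$, define
$$F^\theta(t)=t+\sum_{k\ge1}c_k\delta_k\cos(\theta_k)\,\psi\Big(\frac{t-u}{\delta_k}\Big),\qquad t\in[0,1].$$
The series converges uniformly. The derivatives of its terms have disjoint supports and are bounded by $1/2$. Hence $F^\theta$ is an increasing homeomorphism of $[0,1]$, with slopes in $[1/2,3/2]$.

Let now the $\theta_k$ be iid uniform, and let $(V_i)_{i\in\mathbb Z}$ be iid uniform on $[0,1]$, independent of $\theta$. With $\omega=(\omega_k)$, put
$$X_i=(F^{\theta+i\omega})^{-1}(V_i).$$
This sequence is a factor of the product of an ergodic rotation and a Bernoulli shift, so it is stationary and ergodic. Its marginal law is uniform, because $\mathbb E\cos\theta_k=0$. In particular $q_-=q_+=u$, and $\Psi_u(t)=(t-u)^2/2$ on $[0,1]$.

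*Sums of Lipschitz functions.* Write $\nu_n(f)=M_n(f)+D_n(f)$, where $D_n(f)=\mathbb E(\nu_n(f)|\theta)$. The term $M_n(f)$ is a normalized sum of bounded, stationary and ergodic martingale differences. By the CLT for such sequences [3], it converges to $\mathcal N(0,v(f))$, where
$$v(f)=\mathbb EM_n(f)^2=\mathbb E\operatorname{Var}(f(X_1)|\theta)\le\operatorname{Var}f(X).\tag{10}$$
An integration by parts gives
$$D_n(f)=\sum_{k\ge1}c_k\,b_k(f)\sqrt{n/n_k}\;e_{k,n},$$
where
$$b_k(f)=-\int_{-1}^1f'(u+\delta_kz)\psi(z)\,dz,\qquad e_{k,n}=\frac1n\sum_{i=1}^n\cos(\theta_k+i\omega_k).$$
Clearly $|b_k(f)|\le\|\psi\|_1\operatorname{Lip}(f)$. Summing a geometric series, we get $|e_{k,n}|\le\min(1,\pi n_k/n)$. Thus the $k$-th term of $D_n(f)$ is bounded in absolute value by
$$\pi c_k|b_k(f)|\,w_{k,n},\qquad w_{k,n}=\min\big(\sqrt{n/n_k},\sqrt{n_k/n}\big).\tag{11}$$

Let $n_k'=\sqrt{n_kn_{k+1}}$, which is an integer. Since $n_{k+1}/n_k\to\infty$,
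$$\sup_n\sum_jw_{j,n}<\infty,\qquad\lim_{k\to\infty}\sum_{j\ne k}w_{j,n_k}=0,\qquad\lim_{k\to\infty}\sum_jw_{j,n_k'}=0 .\tag{12}$$
Also $w_{k,n}\to0$ as $n\to\infty$, for each fixed $k$. So $D_n(f)\to0$ uniformly in $\theta$ whenever $c_kb_k(f)\to0$, and we obtain
$$c_kb_k(f)\to0\quad\Longrightarrow\quad\nu_n(f)\to^{\mathcal D}\mathcal N(0,v(f)).\tag{13}$$
Finally, since $n_k\omega_k\to1$, a Riemann sum approximation gives, uniformly in $\theta$,
$$e_{k,n_k}=2\sin(1/2)\cos(\theta_k+1/2)+o(1).\tag{14}$$

*Items 1 and 2.* Take $c_k=c$ for all $k$. Item 1 follows from (10), (11) and (12). If $f$ is $C^1$ or convex, then $f'$ has one-sided limits at $u$. Since $\int_{-1}^0\psi=\int_0^1\psi=0$, this gives $b_k(f)\to0$, and Item 2 follows from (13).

*Item 3.* The function $g_t-g_s$ is $1$-Lipschitz and bounded by $|t-s|$. By (10), (11) and the last part of (12), $W_{n_k'}(u,y)\to0$ in probability for every $y>0$. Hence (8) yields
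$$r_{n_k'}(u)\to0\quad\text{in probability.}\tag{15}$$

Next, let $x=c\sin(1/2)\le1/4$ and $z_k=u+x\delta_k$. Then $b_k(g_{z_k}-g_u)=x$ and $\sqrt{n_k}\,\Psi_u(z_k)=x^2/2$. Using (10), (11), the middle part of (12) and (14), we get
$$H_{n_k}(z_k)-H_{n_k}(u)=x^2\Big(\frac12+2\cos(\theta_k+1/2)\Big)+o_{\mathbb P}(1).$$
The cosine is at most $-1/2$ with probability $1/3$. So, by (7),
$$\liminf_{k\to\infty}\mathbb P\big(r_{n_k}(u)>x^2/4\big)\ge1/3 .\tag{16}$$

Suppose that $u\sqrt n(C_n(u)-C(u))=Z_n(u)-r_n(u)$ converges in distribution. By Item 2, $Z_n(u)$ also converges, and by (15) the two limits coincide. Therefore
$$\mathbb E\big[\arctan Z_n(u)-\arctan\big(Z_n(u)-r_n(u)\big)\big]\to0 .$$
The integrand is nonnegative and $(Z_n(u))$ is tight. This forces $r_n(u)\to0$ in probability, which contradicts (16). ∎

### 5.5 Proof of Theorem 8

Use the construction of Section 5.4 with $c_k=c/k$. Item 1 follows from (13). The conditional density of $X_1$ given $\theta$ is at least $1/2$ on $[0,1]$, so $v(g_u)>0$. Item 2 then follows from Theorem 1.

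The $X_i$ are independent given $\theta$, and $\psi(0)=1$. Hence
$$F_n(u)-u=\sum_{j\ge1}c_j\delta_je_{j,n}+O_{\mathbb P}(n^{-1/2}).$$
Take $n=n_k$. The terms with $j>k$ contribute $O(\delta_{k+1})$. Those with $j<k$ contribute at most
$$\pi\sum_{j<k}\delta_jn_j/n_k=O\big(\delta_k(\delta_k/\delta_{k-1})^3\big).$$
These two bounds are $o(\delta_k/k)$, and so is $n_k^{-1/2}=\delta_k^2$. By (14),
$$k\,n_k^{1/4}\big(F_{n_k}(u)-u\big)=2c\sin(1/2)\cos(\theta_k+1/2)+o_{\mathbb P}(1).$$
Since $k=O(\sqrt{\log n_k})$, Item 3 follows. ∎

### 5.6 Proof of Theorem 9

Define $T_n$ by (9) with $I=\mathbb R$. Since $\mathbb E|X|<\infty$, the function $F_n-F$ is integrable. Hence $Z_n$ is bounded and continuous, and $T_n$ is continuous from $L^\infty(\mathbb R)$ to $L^0(\mathbb P)$. Moreover $\nu_n(f)=-T_nf'$ for Lipschitz $f$, so $(T_nh)$ is tight for every $h\in L^\infty(\mathbb R)$.

*Step 1.* Let $\eta>0$, and let $M$ be given by Lemma 13. We claim that, for every $n$ and every probability measure $\lambda$ on $\mathbb R$,
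$$\mathbb P\Big(\int Z_n^2\,d\lambda>M^2\Big)\le\eta .\tag{17}$$
Suppose first that $\lambda=\sum_{j\le K}p_j\delta_{x_j}$ with $x_1>\dots>x_K$. Let $h_j=\sqrt{p_j}\,\mathbf 1_{]-\infty,x_j]}$, so that $\sum_j(T_nh_j)^2=\int Z_n^2\,d\lambda$. For iid symmetric signs $\tau_j$,
$$\Big\|\sum_j\tau_jh_j\Big\|_\infty=\max_{l\le K}\Big|\sum_{j\le l}\tau_j\sqrt{p_j}\Big| .$$
By Kolmogorov's inequality, this exceeds $4$ with probability at most $1/16$. So Lemma 13 gives (17).

A general $\lambda$ is a weak limit of finitely supported probability measures. Since $Z_n$ is bounded and continuous, the corresponding integrals converge pointwise, and (17) follows from Fatou's lemma.

*Step 2.* Let $\Sigma_k(u)$ be the sum of the values of $Z_n^2$ at the six points $q_\pm,s_\pm,t_\pm$ associated with $y=2^k$. These points are Borel functions of $u$. Indeed, $q_\pm$ are monotone,
$$\{u:t_+\le t\}=\{u:q_+\le t,\ a_n\Psi_u(t)\ge y\},$$
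and a similar identity holds for $t_-$. Note that $W_n(u,2^k)^2\le2\Sigma_k(u)$.

As $Z_n$ is bounded, there is a least integer $\kappa\ge0$ such that $W_n(u,2^\kappa)\le2^\kappa/4$. By (8), $r_n(u)\le2^{\kappa+1}$. If $\kappa\ge1$, then $k=\kappa-1$ satisfies $\Sigma_k(u)>4^k/32$ and $r_n(u)\le2^{k+2}$. In all cases,
$$r_n(u)^{3/2}\le3+256\sum_{k\ge0}2^{-k/2}\,\Sigma_k(u).$$
The integral of the series with respect to $m$ equals $\int Z_n^2\,d\lambda_n$. Here $\lambda_n$ is a nonrandom measure of total mass $6\,m(]0,1[)\sum_k2^{-k/2}$, which does not depend on $n$. By (17), the sequence $\int r_n^{3/2}dm$ is tight.

For $A>0$, we have
$$\int r_n\,dm\le\int\min(r_n,A)\,dm+A^{-1/2}\int r_n^{3/2}\,dm .$$
The first term on the right tends to $0$ in $L^1(\mathbb P)$, by Theorem 1, Fubini's theorem and dominated convergence. Letting $n\to\infty$ and then $A\to\infty$, we obtain (5).

*Step 3.* Write $J(s)=J(1)+m(]s,1[)$ for $s\in[0,1]$, where $m$ is now a finite signed measure on $]0,1[$. By assumption, $|m|$ does not charge the countable set of discontinuities of $F^{-1}$. We have $a_n\int_0^1(F_n^{-1}-F^{-1})=-T_n1$. So, by Fubini's theorem and (2), the left-hand side of (6) equals
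$$-J(1)\,T_n1-\int Z_n(F^{-1}(u))\,m(du)+\int r_n(u)\,m(du).$$
The last term is $o_{\mathbb P}(1)$, by (5) applied to $|m|$. Since $F^{-1}(u)>t$ if and only if $u>F(t)$, the middle integral equals $T_nh$ with $h(t)=m(]F(t),1[)$. The first two terms therefore add up to $-T_n(J\circ F)=\nu_n(f_J)$. ∎

### 5.7 Proof of Proposition 11

Apply (2) to each of the $d$ blocks. By stationarity, each residual term has the law of $r_n(u)$, so it tends to $0$ in probability by Theorem 1. By the invariance principle, $\big(\sqrt n(C_{n,j}(u)-C(u))\big)_{j\le d}$ converges to a vector of $d$ independent $\mathcal N(0,\sigma^2/u^2)$ variables. The continuous mapping theorem gives the result. ∎

## 6 Appendix

**Lemma 12** *Assume that $\mathbb EX_-<\infty$. Almost surely, for all $n\ge1$, $u\in]0,1[$ and $y>0$, the inequality $W_n(u,y)\le y/4$ implies $r_n(u)\le2y$.*

**Proof.** There are at most countably many $u$ with $q_-<q_+$, and for each of them $\mathbb P(q_-<X<q_+)=0$. So, almost surely, no $X_i$ falls in any of the intervals $]q_-,q_+[$. Then $H_n$ is affine on $[q_-,q_+]$, and its minimum over this interval is attained at an endpoint.

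Assume that $W_n(u,y)\le y/4$. The convex function $\Delta(t)=H_n(t)-H_n(q_+)$ satisfies
$$\Delta(q_+)=0,\qquad 3y/4\le\Delta(t_+)\le5y/4,\qquad\Delta(s_+)\ge-y/4 .$$
By convexity, $\Delta>0$ on $[t_+,\infty[$ and $\Delta\le5y/4$ on $[q_+,t_+]$. If $t\in[q_+,t_+]$, then $2s_+-t$ lies in the same interval, so
$$\Delta(t)\ge2\Delta(s_+)-\Delta(2s_+-t)\ge-\frac y2-\frac{5y}4\ge-2y .$$
Thus $H_n\ge H_n(q_+)-2y$ on $[q_+,\infty[$. By symmetry, $H_n\ge H_n(q_-)-2y$ on $]-\infty,q_-]$. The lemma follows from (7). ∎

In the next two lemmas, $L^0(\mathbb P)$ carries the topology of convergence in probability, and $|B|$ is the Lebesgue measure of $B$. We denote by $(\tau_k)$ iid symmetric signs defined on an auxiliary space with probability $\mathbb P_\tau$.

**Lemma 13** *Let $I$ be an interval. Let $T_n:L^\infty(I)\to L^0(\mathbb P)$ be continuous linear maps such that $(T_nh)_n$ is tight for every $h$. For every $\eta>0$ there is $M<\infty$ such that*
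$$\sup_n\mathbb P\Big(\sum_{k=1}^K(T_nh_k)^2>M^2\Big)\le\eta$$
*for every finite family $h_1,\dots,h_K$ satisfying $\mathbb P_\tau\big(\|\sum_k\tau_kh_k\|_\infty>4\big)\le1/16$.*

**Proof.** We start with the Banach–Steinhaus argument. The sets
$$E_j=\Big\{h:\ \sup_n\mathbb P(|T_nh|>j)\le\eta/16\Big\},\qquad j\ge1,$$
are closed by continuity, and they cover $L^\infty(I)$ by tightness. By Baire's theorem, some $E_j$ contains a closed ball, with center $h_0$ and radius $\rho>0$. Put $M=16j/\rho$. Writing $T_nh=(4/\rho)\big(T_n(h_0+\rho h/4)-T_nh_0\big)$, we get
$$\mathbb P(|T_nh|>M/2)\le\eta/8\qquad\text{for all } n \text{ and all } h \text{ with }\|h\|_\infty\le4 .\tag{18}$$

For real numbers $x_k$, we have $\mathbb E_\tau(\sum\tau_kx_k)^4\le3(\sum x_k^2)^2$. The Paley–Zygmund inequality then gives
$$\mathbb P_\tau\Big(\Big|\sum_k\tau_kx_k\Big|\ge\frac12\Big(\sum_kx_k^2\Big)^{1/2}\Big)\ge\frac3{16}.$$
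Let $h_\tau=\sum_k\tau_kh_k$. On the event $\{\sum_k(T_nh_k)^2>M^2\}$, we therefore have
$$\mathbb P_\tau\big(|T_nh_\tau|>M/2,\ \|h_\tau\|_\infty\le4\big)\ge\frac3{16}-\frac1{16}=\frac18 .$$
By Fubini's theorem and (18), the left-hand side has expectation at most $\eta/8$. Hence the event has probability at most $\eta$. ∎

The last lemma is the Vitali–Hahn–Saks theorem for convergence in distribution announced in the Introduction.

**Lemma 14** *Let $I$ be a bounded interval. Let $T_n:L^\infty(I)\to L^0(\mathbb P)$ be linear maps such that $|T_nh|\le a_n\|h\|_1$ almost surely, for some positive constants $a_n$. Assume that $T_nh$ converges in distribution for every $h\ge0$. Then $T_n\mathbf 1_{B_n}\to0$ in probability for every sequence of Borel sets $B_n\subset I$ with $|B_n|\to0$.*

**Proof.** For a Borel set $A\subset I$, let
$$N_n(A)=\mathbb E\min(1,|T_n\mathbf 1_A|),\qquad N(A)=\lim_{n\to\infty}N_n(A).$$
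The limit exists by assumption. For disjoint sets $A$ and $B$,
$$|N_n(A\cup B)-N_n(A)|\le N_n(B)\le a_n|B| .\tag{19}$$

*Step 1. If $A_1,A_2,\dots$ are disjoint, then $\liminf_kN(A_k)=0$.*

Splitting $h$ into its positive and negative parts, we see that $(T_nh)$ is tight for every $h$. Since $\|\sum_{k\le K}\tau_k\mathbf 1_{A_k}\|_\infty\le1$, Lemma 13 applies to the functions $\mathbf 1_{A_k}$. Together with the Cauchy–Schwarz inequality, it gives, for all $n$ and $K$,
$$\frac1K\sum_{k=1}^KN_n(A_k)\le\eta+\frac M{\sqrt K}.$$
Let $n\to\infty$, then $K\to\infty$, then $\eta\to0$. The Cesàro means of the nonnegative sequence $(N(A_k))$ tend to $0$, which proves the claim.

*Step 2. The sliding hump.*

Suppose that the conclusion fails. Then there are $\epsilon>0$ and $n_1<n_2<\cdots$ such that $N_{n_k}(B_{n_k})\ge6\epsilon$. Since $|B_n|\to0$, we may assume, after passing to a subsequence, that $a_{n_k}\sum_{j>k}|B_{n_j}|\le\epsilon$ for all $k$. The sets $A_k=B_{n_k}\setminus\bigcup_{j>k}B_{n_j}$ are disjoint. By (19),
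$$N_{n_k}(A_k)\ge5\epsilon,\qquad\text{and}\qquad N_{n_k}(B)\le\epsilon\ \text{ for every Borel set }B\subset\bigcup_{j>k}A_j .\tag{20}$$

Both properties persist along any subsequence of the pairs $(n_k,A_k)$. By Step 1, we may thus assume that $\sum_kN(A_k)<\epsilon$. For each fixed $j$, $N_n(A_j)\to N(A_j)$ as $n\to\infty$. So we can extract, by induction, a further subsequence such that
$$\sum_{j<k}N_{n_k}(A_j)\le\epsilon\qquad\text{for all }k .\tag{21}$$

Let $A=\bigcup_{j\text{ even}}A_j$. For a given $k$, split this union according to whether $j<k$, $j=k$ or $j>k$. By (19), (20) and (21),
$$N_{n_k}(A)\le2\epsilon\quad\text{if $k$ is odd},\qquad N_{n_k}(A)\ge3\epsilon\quad\text{if $k$ is even}.$$
This contradicts the convergence of $N_n(A)$. ∎
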